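# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL METHOD FOR SPLIT EQUALITY FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belay, Zegeye and Boikanyo proved strong convergence of an inertial Halpern-type method for the split equality fixed point problem in real Hilbert spaces. Their theorem concerns uniformly continuous pseudocontractive self-mappings of closed convex sets. It assumes that a solution exists, that the anchoring weights tend to zero and have infinite sum, and that the inertial displacements are of smaller order than these weights. We give a short, self-contained proof of the full theorem by treating the anchoring step as a penalty method. The proof needs no prior bound on the iterates, no asymptotic regularity and no lemma of Maingé type. It also widens the range of the line-search constants from $(0,\frac12)$ to $(0,1)$.

**Key Words and Phrases:** Fixed point, Halpern iteration, inertial method, penalty method, pseudocontractive mapping, split equality, uniform continuity.

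**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Throughout, Hilbert spaces are real. Given a nonempty closed convex subset $C$ of a Hilbert space $H$, we call

i. $A\colon C\to H$ *monotone* if $\langle Ax-Ay,x-y\rangle\ge 0$ for all $x,y\in C$;

ii. $T\colon C\to H$ *pseudocontractive* if $I-T$ is monotone.

We write $F(T)$ for the set of fixed points of $T$.

The *split equality fixed point problem* of Moudafi and Al-Shemas [9] extends the split fixed point problem of Censor and Segal [4]. For mappings $T_1,T_2$ and bounded linear operators $B_1,B_2$, it asks for

$$(x^*,y^*)\in F(T_1)\times F(T_2)\quad\text{with}\quad B_1x^*=B_2y^*. \tag{1.1}$$

In 1967, Halpern [6] introduced the anchored iteration. In the form needed here it reads

$$x_{n+1}=(1-\alpha_n)p_n+\alpha_nu, \tag{1.2}$$

where $u$ is fixed and $p_n$ is obtained from $x_n$ by one step of some basic method. In 2000, Tseng [11] gave such a step for monotone operators, with a line search that requires no Lipschitz constant.

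In 2025, Belay, Zegeye and Boikanyo [3] combined these two steps with inertia and a projected gradient step for the constraint $B_1x=B_2y$. They showed [3, Theorem 3.2] that, for uniformly continuous pseudocontractive self-mappings and under the conditions recalled in Section 3, the iterates converge strongly to the solution of (1.1) nearest to the anchor.

Their proof follows the customary plan for (1.2). The iterates are first shown to be bounded. The error is then estimated in terms of $\langle u-x^*,x_{n+1}-x^*\rangle$, and this term is controlled using asymptotic regularity and the variational characterization of the projection. Two cases are treated, according to whether or not the error eventually decreases, and the second requires Maingé's lemma [7].

There are known ways to shorten this plan. The two cases can be absorbed into a lemma on real sequences, as in Saejung and Yotkaew [10], or into a general convergence theorem, as in Aoyama, Kimura and Kohsaka [1]. A related lemma is used in finite dimensions by Barros, Guigues, Behling and Santos [2]. Closest to our argument is the device of dividing the decrease of the basic step by $\alpha_n$ and applying Xu's lemma [13] directly; see, for instance, Yao, Yao, Abdou and Cho [15] and Wang and Xu [12]. In the form known to us, this device still requires the boundedness argument and the treatment of the inner product. This suggests the following question.

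**Question 1.1.** *Can the theorem of [3] be proved without bounding the iterates beforehand, without the inner product estimate, and without distinguishing cases for the error?*

We show that it can. We expand the squared error in (1.2) exactly and keep the negative term $-\alpha_n(1-\alpha_n)\|p_n-u\|^2$. Together with the decrease $R_n\ge0$ produced by the basic step, this term forms the quantity

$$E_n=\|p_n-u\|^2+\frac{R_n}{\alpha_n}.$$

This is a penalized objective, in the sense going back to Courant [5], for the problem of finding the solution nearest to $u$. All that is needed is that $\liminf E_n$ is at least the optimal value of that problem. This is easy, because a bound on $E_n$ along a subsequence bounds $p_n$ and forces $R_n\to0$ at the same time.

Our contribution is this way of organizing the convergence argument. The other ingredients are known: Minty's argument [8], Tseng's inequality [11], and the product space form of (1.1) (see, e.g., [14]). We prove each of them in the form used.

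## 2. Preliminaries

We use the following textbook facts. The metric projection $P_C$ onto a nonempty closed convex set is well defined and nonexpansive. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, bounded linear operators are weakly continuous, and the norm is weakly lower semicontinuous. Finally, for $p,u,z\in H$ and $\alpha\in[0,1]$,

$$\|(1-\alpha)p+\alpha u-z\|^2=(1-\alpha)\|p-z\|^2+\alpha\|u-z\|^2-\alpha(1-\alpha)\|p-u\|^2. \tag{2.1}$$

If $T$ maps $C$ into itself and $A=I-T$, then

$$x-tAx=(1-t)x+tTx\in C\qquad(x\in C,\ 0\le t\le1). \tag{2.2}$$

The next lemma is classical, and its proof is Minty's argument [8].

**Lemma 2.1.** *Let $C$ be nonempty, closed and convex, let $T\colon C\to C$ be continuous and pseudocontractive, and put $A=I-T$. Then $F(T)$ is closed and convex. If $c_n\in C$, $c_n\rightharpoonup z$ and $Ac_n\to0$, then $z\in F(T)$.*

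*Proof.* We claim that

$$F(T)=\{z\in C:\ \langle Ay,y-z\rangle\ge0\text{ for all }y\in C\}. \tag{2.3}$$

Monotonicity gives the inclusion $\subseteq$. For $z$ in the right-hand set and $0<t<1$, the choice $y=z-tAz$ gives $\langle A(z-tAz),Az\rangle\le0$. Letting $t\to0$ yields $Az=0$, which proves (2.3). In particular, $F(T)$ is closed and convex.

For the last assertion, $z\in C$, and $\langle Ay,y-c_n\rangle\ge\langle Ac_n,y-c_n\rangle\to0$ for every $y\in C$. Hence $z\in F(T)$ by (2.3). □

## 3. Main result

We work under the hypotheses of [3], omitting the unnecessary restriction $\zeta_n<\frac14$.

**Conditions**

- **(C1)** $C\subseteq H_1$ and $D\subseteq H_2$ are nonempty closed convex subsets of Hilbert spaces.
- **(C2)** $T_1\colon C\to C$ and $T_2\colon D\to D$ are uniformly continuous and pseudocontractive.
- **(C3)** $B_1\colon H_1\to H_3$ and $B_2\colon H_2\to H_3$ are bounded linear operators into a Hilbert space $H_3$.
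- **(C4)** The solution set $\Omega$ of (1.1) is nonempty.
- **(C5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- **(C6)** $\zeta_n>0$ and $\zeta_n/\alpha_n\to0$.

Put $A_i=I-T_i$. In the Hilbert space $H_1\times H_2$, let $K=C\times D$ and $G(x,y)=B_1x-B_2y$. Then $P_K(x,y)=(P_Cx,P_Dy)$ and $G^*w=(B_1^*w,-B_2^*w)$. Bold letters denote pairs:

$$\mathbf x_n=(x_n,y_n),\quad \mathbf a_n=(a_n,b_n),\quad \mathbf c_n=(c_n,d_n),\quad \mathbf p_n=(p_n,q_n),\quad \mathbf u=(u,v).$$

By Lemma 2.1, $\Omega=(F(T_1)\times F(T_2))\cap\ker G$ is closed and convex, so $P_\Omega$ is defined.

**Algorithm 3.1** (Belay, Zegeye and Boikanyo [3])

**Initialization:** Fix $\mathbf x_0,\mathbf x_1,\mathbf u\in H_1\times H_2$, constants $\mu,\sigma,l,\gamma\in(0,1)$, and $\theta,\rho>0$. For $n\ge1$, perform the following steps.

**Step 1:** Pick $\theta_n\in[0,\theta]$ with $\theta_n(\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|)\le\zeta_n$.

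**Step 2:** Set $\mathbf a_n=P_K\big(\mathbf x_n+\theta_n(\mathbf x_n-\mathbf x_{n-1})\big)$.

**Step 3:** Pick $\gamma_n\in[\rho,\rho+1]$ with $2\gamma_n\|G^*G\mathbf a_n\|^2\le\|G\mathbf a_n\|^2$, and set

$$\mathbf c_n=P_K(\mathbf a_n-\gamma_nG^*G\mathbf a_n).$$

**Step 4:** Let $\lambda_n$ be the largest $t\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ such that

$$\|A_1(c_n-tA_1c_n)-A_1c_n\|\le\mu\|A_1c_n\|. \tag{3.1}$$

Define $\eta_n$ likewise, with $A_2,d_n,\sigma$ in place of $A_1,c_n,\mu$. Set

$$e_n=c_n-\lambda_nA_1c_n,\qquad h_n=d_n-\eta_nA_2d_n.$$

**Step 5:** Set $p_n=c_n-\lambda_nA_1e_n$ and $q_n=d_n-\eta_nA_2h_n$.

**Step 6:** Set $\mathbf x_{n+1}=(1-\alpha_n)\mathbf p_n+\alpha_n\mathbf u$.

**Remark 3.1.** This is Algorithm 3.1 of [3] in product notation, except that [3] requires $\mu,\sigma<\frac12$. The test (3.1) is the test of [3] divided by $t$, and Step 5 agrees with [3] because $e_n-\lambda_n(A_1e_n-A_1c_n)=c_n-\lambda_nA_1e_n$. As in [3], Step 3 presupposes that an admissible $\gamma_n$ exists. This is always so when $2\rho\|G\|^2\le1$, since then $\gamma_n=\rho$ is admissible. The results below hold for every sequence that obeys the six steps.

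**Lemma 3.1.** *Under (C1) and (C2), the line search (3.1) terminates, and the following hold.*

(i) *For every $x\in F(T_1)$, we have $\|p_n-x\|^2\le\|c_n-x\|^2-(1-\mu^2)\|e_n-c_n\|^2$.*

(ii) *Along any subsequence on which $e_n-c_n\to0$, we have $p_n-c_n\to0$ and $A_1c_n\to0$.*

*The same is true for $T_2,A_2,d_n,h_n,q_n,\sigma$ in place of $T_1,A_1,c_n,e_n,p_n,\mu$.*

*Proof.* Write $A=A_1$. All trial points lie in $C$ by (2.2). If $Ac_n=0$, then $t=\gamma$ satisfies (3.1). Otherwise, every small $t$ does, by continuity.

(i) Monotonicity gives $\langle Ae_n,e_n-x\rangle\ge0$, that is, $\langle Ae_n,c_n-x\rangle\ge\lambda_n\langle Ae_n,Ac_n\rangle$. Hence, by (3.1),

$$\begin{aligned}
\|p_n-x\|^2&\le\|c_n-x\|^2-2\lambda_n^2\langle Ae_n,Ac_n\rangle+\lambda_n^2\|Ae_n\|^2\\
&=\|c_n-x\|^2+\lambda_n^2\big(\|Ae_n-Ac_n\|^2-\|Ac_n\|^2\big)\\
&\le\|c_n-x\|^2-(1-\mu^2)\|e_n-c_n\|^2.
\end{aligned}$$

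(ii) By (3.1), $\|p_n-c_n\|=\lambda_n\|Ae_n\|\le(1+\mu)\|e_n-c_n\|\to0$. Moreover, either $\lambda_n=\gamma$, or $t=\lambda_n/l$ was rejected. Accordingly,

$$\|Ac_n\|=\frac{\|e_n-c_n\|}{\gamma}\qquad\text{or}\qquad\|Ac_n\|<\frac1\mu\Big\|A\Big(c_n+\frac{e_n-c_n}{l}\Big)-Ac_n\Big\|.$$

Since $A$ is uniformly continuous, it follows that $Ac_n\to0$.

The proof for the second component is identical. □

We measure the decrease produced by Steps 3–5 by

$$R_n=\rho\|G\mathbf a_n\|^2+(1-\mu^2)\|e_n-c_n\|^2+(1-\sigma^2)\|h_n-d_n\|^2.$$

**Lemma 3.2.** *Under (C1)–(C4), the following hold.*

(i) *For every $\mathbf z\in\Omega$, we have $\|\mathbf p_n-\mathbf z\|^2+R_n\le(\|\mathbf x_n-\mathbf z\|+\zeta_n)^2$.*

(ii) *If $R_n\to0$ and $\mathbf p_n\rightharpoonup\mathbf z$ along a subsequence, then $\mathbf z\in\Omega$.*

*Proof.* (i) Since $\mathbf z\in K$, Steps 1 and 2 give $\|\mathbf a_n-\mathbf z\|\le\|\mathbf x_n-\mathbf z\|+\zeta_n$. Since also $G\mathbf z=0$, Step 3 gives

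$$\begin{aligned}
\|\mathbf c_n-\mathbf z\|^2&\le\|\mathbf a_n-\mathbf z\|^2-2\gamma_n\|G\mathbf a_n\|^2+\gamma_n^2\|G^*G\mathbf a_n\|^2\\
&\le\|\mathbf a_n-\mathbf z\|^2-\rho\|G\mathbf a_n\|^2.
\end{aligned}$$

Now apply Lemma 3.1(i) to both components and add.

(ii) All limits are taken along the subsequence. Lemma 3.1(ii) gives $\mathbf c_n\rightharpoonup\mathbf z$, $A_1c_n\to0$ and $A_2d_n\to0$. So $\mathbf z\in F(T_1)\times F(T_2)$ by Lemma 2.1. As $\mathbf a_n\in K$,

$$\|\mathbf c_n-\mathbf a_n\|\le(\rho+1)\|G\|\,\|G\mathbf a_n\|\to0.$$

Thus $\mathbf a_n\rightharpoonup\mathbf z$, and $G\mathbf a_n\to0$ yields $G\mathbf z=0$. □

**Theorem 3.1.** *Under (C1)–(C6), every sequence $\{(x_n,y_n)\}$ produced by Algorithm 3.1 converges strongly to $P_\Omega(u,v)$.*

*Proof.* Put

$$\mathbf x^*=P_\Omega\mathbf u,\qquad \delta=\|\mathbf u-\mathbf x^*\|,\qquad r_n=\|\mathbf x_n-\mathbf x^*\|,\qquad E_n=\|\mathbf p_n-\mathbf u\|^2+\frac{R_n}{\alpha_n}.$$

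We first show that

$$L:=\liminf_{n\to\infty}E_n\ge\delta^2. \tag{3.2}$$

We may assume $L<\infty$. Along a subsequence with $E_n\to L$, the points $\mathbf p_n$ are bounded and $R_n\le\alpha_nE_n\to0$. A further subsequence of $\{\mathbf p_n\}$ therefore converges weakly to some $\mathbf z$, and $\mathbf z\in\Omega$ by Lemma 3.2(ii). The definition of $\delta$ and weak lower semicontinuity give $\delta^2\le\|\mathbf z-\mathbf u\|^2\le L$, which is (3.2).

Next, (2.1) and Lemma 3.2(i) give

$$r_{n+1}^2\le(1-\alpha_n)(r_n+\zeta_n)^2+\alpha_n\big[\delta^2-(1-\alpha_n)E_n\big].$$

By the Cauchy–Schwarz inequality, $(r_n+\zeta_n)^2\le(1+\frac{\alpha_n}{2})(r_n^2+2\zeta_n^2/\alpha_n)$. Since $(1-\alpha_n)(1+\frac{\alpha_n}2)\le1-\frac{\alpha_n}2$, we obtain

$$r_{n+1}^2\le\Big(1-\frac{\alpha_n}{2}\Big)r_n^2+\alpha_n\Big[\delta^2-(1-\alpha_n)E_n+2\Big(\frac{\zeta_n}{\alpha_n}\Big)^2\Big]. \tag{3.3}$$

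Let $\varepsilon>0$. By (3.2), (C5) and (C6), there is $N$ such that the square bracket in (3.3) is at most $\varepsilon/2$ for $n\ge N$. For these $n$ we have $r_{n+1}^2-\varepsilon\le(1-\frac{\alpha_n}2)(r_n^2-\varepsilon)$, and hence

$$r_{n+1}^2-\varepsilon\le(r_N^2-\varepsilon)\prod_{k=N}^n\Big(1-\frac{\alpha_k}{2}\Big).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_n r_n^2\le\varepsilon$ for every $\varepsilon>0$, so $r_n\to0$. □

Theorem 3.1 contains [3, Theorem 3.2]. The boundedness of the iterates, which is proved separately in [3, Theorem 3.1], is now a consequence. Since Lipschitz mappings are uniformly continuous, we also recover [3, Corollary 3.1].

**Corollary 3.1.** *Suppose that (C1) and (C3)–(C6) hold, and that $T_1\colon C\to C$ and $T_2\colon D\to D$ are Lipschitz and pseudocontractive. Then the iterates of Algorithm 3.1 converge strongly to $P_\Omega(u,v)$.*

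## 4. Applications

The special cases treated in [3] follow at once, now for all $\mu,\sigma\in(0,1)$.

**4.1. Split fixed point problems.** Taking $H_3=H_2$ and $B_2=I$ in Theorem 3.1 gives the following.

**Corollary 4.1.** *Suppose that (C1), (C2), (C5) and (C6) hold, that $B_1\colon H_1\to H_2$ is bounded and linear, and that*

$$\Theta=\{(x,y)\in F(T_1)\times F(T_2):B_1x=y\}\ne\emptyset.$$

*Then the iterates of Algorithm 3.1 with $B_2=I$ converge strongly to $P_\Theta(u,v)$.*

**4.2. Split equality null point problems.** Taking $C=H_1$, $D=H_2$ and $T_i=I-A_i$ gives the following.

**Corollary 4.2.** *Let $A_i\colon H_i\to H_i$, $i=1,2$, be monotone and uniformly continuous. Suppose that (C3), (C5) and (C6) hold, and that*

$$\Phi=\{(x,y):A_1x=0,\ A_2y=0,\ B_1x=B_2y\}\ne\emptyset.$$

*Then the iterates of Algorithm 3.1 with $K=H_1\times H_2$ converge strongly to $P_\Phi(u,v)$.*

## 5. An example

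Numerical experiments with the algorithm can be found in [3]. Here we only illustrate why Lemma 3.1(ii) cannot be replaced by a positive lower bound on the step sizes.

**Example 5.1.** Let all the spaces and sets be $\mathbb R$, let $B_1=B_2=I$, and let $A_1x=A_2x=\operatorname{sgn}(x)\sqrt{|x|}$. This mapping is monotone and uniformly continuous, and $\Omega=\{(0,0)\}$. Under (C5) and (C6), Theorem 3.1 gives $\mathbf x_n\to0$, and so $|c_n|\le\|\mathbf x_n\|+\zeta_n\to0$. For $c_n\neq0$, the test (3.1) is equivalent to

$$t\le\mu(2-\mu)\sqrt{|c_n|}.$$

Hence $\lambda_n\to0$ along any infinite set of indices with $c_n\ne0$.

## 6. Conclusions

Under (C1)–(C6), the strong convergence theorem of Belay, Zegeye and Boikanyo follows from the penalty bound (3.2) and the recursion (3.3). The quadratic term in (2.1) supplies boundedness along the one subsequence where it is needed. This removes the preliminary boundedness theorem, the asymptotic regularity argument, the variational characterization of $P_\Omega$ and the two-case analysis. The final argument uses the algorithm only through Step 6 and Lemma 3.2, so it applies unchanged to other anchored methods that have those two properties for a nonempty closed convex set $\Omega$ and some $R_n\ge0$.
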